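\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{On the linking of level sets and Calabi's theorem\\ for $m$ quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Calabi from 1964, two real quadratic forms in at least three variables share a non-zero root if all their non-trivial combinations are indefinite. For two non-homogeneous functions whose non-trivial combinations all change sign, the only obstruction to a common zero is separation of level sets. We extend both results to $m$ functions on $\R^n$. Assume that no non-trivial combination is non-negative on an affine subspace of codimension at most $m-2$. We show that there is no common zero if and only if the level sets are linked, and we characterize linking by eigenvalues and critical values. When the quadratic parts are in general position, linking occurs exactly for $(m,n)=(2,1),(3,3),(5,7),(9,15)$, the sizes given by the Hopf maps. When some combination has rank greater than $4m-4$, it occurs exactly under two explicit conditions, which can be met for every $m$. For $m=2$ they are the known conditions for separation.
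\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f_i(x)=x^TA_ix+2a_i^Tx+a_{i0}$, $i=1,\dots,m$, be quadratic functions on $\R^n$, with $m\ge2$ and $A_i$ symmetric. Write $F=(f_1,\dots,f_m)$ and let $\mathbf R(F)=F(\R^n)$ be the joint range. A point $y$ is missing from $\mathbf R(F)$ when the level sets $\{f_i=y_i\}$ do not meet. After absorbing $y$ into the constant terms, we arrive at the question
$$
\text{(P)}:\ \text{What prevents the quadrics }\{f_1=0\},\dots,\{f_m=0\}\text{ from having a common point?}
$$

For $m=2$ the answer is known. Dines \cite[1941]{Dines} proved that two quadratic forms have a convex range. Calabi \cite[1964]{Calabi} proved that two forms in at least three variables with no common non-zero root have a definite combination. With linear terms the range can be non-convex, and Flores-Baz\'an and Opazo \cite[2016]{FBO} determined when it is. Nguyen, Chu and Sheu \cite[2025]{NCS} found the geometric reason: one level set \emph{separates} the other. Separation is rigid. It forces a combination of the two functions to be affine and another to have exactly one negative eigenvalue \cite{NCSsep,NCS}. It is also the last alternative in the non-homogeneous Calabi theorem of Wang, Sheu and Nguyen \cite[2026]{WSN}. In short, if every non-trivial combination of two quadratic functions takes a negative value, then only separation can prevent a common zero.

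For $m\ge3$, the closest results concern homogeneous forms. Agrachev \cite[1988]{Agrachev} and Agrachev and Lerario \cite[2012]{AL} related the homology of the zero set to the inertia of the combinations. If every non-trivial combination of $m$ forms has at least $m$ negative eigenvalues, there is a regular common zero \cite[Chapter 20]{AS}. This does not contain Calabi's theorem, which needs only one negative eigenvalue for two forms, and its hypothesis excludes separation. Blekherman and Dunbar \cite[2024]{BD} characterized the triples of forms without a common non-zero root when the determinantal curve is smooth.

We work at the threshold to which Calabi's theorem and separation belong:
\begin{itemize}
\item[(I)] No non-trivial linear combination of $f_1,\dots,f_m$ is non-negative on an affine subspace of codimension at most $m-2$.
\end{itemize}
Equivalently, the homogenization of every non-trivial combination has at least $m-1$ negative eigenvalues (Lemma \ref{lem:I}). For $m=2$, condition (I) says that $0$ is interior to the convex hull of the range. Our purpose is to answer (P) under (I) for every $m$. We proceed as follows.
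\begin{itemize}
\item Section \ref{sec:link} defines linking, which takes the place of separation, and prepares the tools.
\item Section \ref{sec:main} shows that the quadrics have no common point if and only if they are linked, and gives an equivalent spectral condition. No smoothness or definiteness is assumed.
\item Section \ref{sec:calabi} extends Calabi's theorem to $m$ forms. Exceptions occur only for $m=2,3,5,9$, and they account for all linked systems in general position.
\item Section \ref{sec:check} extends the rigidity of separation to every $m$. If some combination has rank greater than $4m-4$, the linked systems are exactly those satisfying two explicit conditions.
\item Section \ref{sec:impl} returns to the joint range and examines how far (I) could be weakened.
\end{itemize}
The idea of studying the pairs $(\lambda,x)$ with $\lambda^TF(x)\ge0$ through their two projections is due to Agrachev \cite{Agrachev}. The Hopf maps appear as examples in \cite{AL}, and the bare existence of a non-zero root in Theorem \ref{thm:calabi} can also be deduced from the spectral sequence there. For non-homogeneous systems this is not enough, because all the roots may lie at infinity.

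Our notation is as follows. Put $d=m-1$ and $N=n+1$, and let $S$ be the unit sphere of $\R^m$, of dimension $d$. For $\lambda\in\R^m$ write
$$
f_\lambda(x)=\lambda^TF(x)=x^TA(\lambda)x+2a(\lambda)^Tx+a_0(\lambda),\qquad
Q(\lambda)=\sum_i\lambda_iQ_i=\begin{bmatrix}A(\lambda)&a(\lambda)\\a(\lambda)^T&a_0(\lambda)\end{bmatrix}.
$$
For $z=(x,t)\in\R^N$ put $q(z)=(z^TQ_1z,\dots,z^TQ_mz)$. The number of negative eigenvalues of a matrix is denoted by $\ind$; it is lower semicontinuous. A $k$-flat is an affine subspace of dimension $k$. A \emph{recombination} replaces $F$ by $MF$ with $M$ invertible. Dimensions of sets are semialgebraic dimensions \cite{BCR}.

If $a(\lambda)$ lies in the range of $A(\lambda)$, then $f_\lambda$ has critical points, with the common value
$$c(\lambda)=a_0(\lambda)-a(\lambda)^TA(\lambda)^\dagger a(\lambda),$$
and $Q(\lambda)$ is congruent to $A(\lambda)\oplus c(\lambda)$. Otherwise $Q(\lambda)$ has one more positive and one more negative eigenvalue than $A(\lambda)$.

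\section{Linking of Quadratic Level Sets}\label{sec:link}
By \cite[Proposition 3]{NCS}, $\{f_1=0\}$ separates $\{f_2=0\}$ exactly when the two sets are disjoint and $f_1$ has opposite signs at two points of $\{f_2=0\}$. Two points form a sphere of dimension zero, which suggests the following extension.

\begin{definition}\label{def:link}
The set $\{f_1=\dots=f_d=0\}$ \emph{links} $\{f_m=0\}$ if the two sets are disjoint and there is a continuous map $\sigma:S^{d-1}\to\{f_m=0\}$ such that $(f_1,\dots,f_d)\circ\sigma:S^{d-1}\to\R^d\setminus\{0\}$ has odd degree. For $d=1$ this means that the two values have opposite signs.
\end{definition}

\begin{definition}
The combination $f_\lambda$ is
\begin{itemize}
\item \emph{hyperboloidal} if $\ind A(\lambda)=d$, it has a critical point, and $c(\lambda)>0$;
\item \emph{paraboloidal} if $A(\lambda)$ has exactly $d-1$ positive and $d-1$ negative eigenvalues and it has no critical point.
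\end{itemize}
Let $O=\{\lambda\in S\mid\ind A(\lambda)\ge d\}$, an open set. A \emph{linking chamber} is a connected component of $O$ on which every $f_\lambda$ is hyperboloidal.
\end{definition}

In suitable affine coordinates a hyperboloidal function is $1-|u|^2+|v|^2$ with $u\in\R^d$, and a paraboloidal one is $w+u_1v_1+\dots+u_{d-1}v_{d-1}$. For $m=2$ their zero sets are the two-sheeted quadrics and the hyperplanes of \cite{NCS}.

\begin{lemma}\label{lem:I}
Condition {\rm(I)} holds if and only if $\ind Q(\lambda)\ge d$ for all $\lambda\ne0$.
\end{lemma}
\begin{proof}
If $f_\lambda\ge0$ on a flat of codimension less than $d$, then $Q(\lambda)\succeq0$ on a subspace of the same codimension, so $\ind Q(\lambda)<d$. Conversely, let $\ind Q(\lambda)<d$. If $f_\lambda\le0$ everywhere, then $f_{-\lambda}$ violates (I). If $f_\lambda(x)>0$ for some $x$, then $(x,1)$ lies in a subspace of codimension $\ind Q(\lambda)$ on which $Q(\lambda)\succeq0$. Its section by $t=1$ is a flat that violates (I).
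\end{proof}

Applying the lemma to $\pm\lambda$, we see that (I) gives
\begin{equation}\label{eq:ranks}
\rank Q(\lambda)\ge2d,\qquad \ind A(\lambda)\ge d-1,\qquad\rank A(\lambda)\ge2d-2\qquad(\lambda\neq0).
\end{equation}

\begin{lemma}\label{lem:kernel}
If $Q(\lambda)z=0$ and $q(z)\ne0$, there are $\lambda'$ arbitrarily near $\lambda$ with $\ind Q(\lambda')>\ind Q(\lambda)$.
\end{lemma}
\begin{proof}
Choose $\nu$ with $\nu^Tq(z)=-1$. On the span of $z$ and the negative eigenspace of $Q(\lambda)$, the form $Q(\lambda+\varepsilon\nu)$ has the matrix
$\left[\begin{smallmatrix}-\varepsilon&O(\varepsilon)\\O(\varepsilon)&-M+O(\varepsilon)\end{smallmatrix}\right]$ with $M\succ0$. It is negative definite for small $\varepsilon>0$.
\end{proof}

We write $H_c^j$ for cohomology with compact supports and coefficients in $\mathbb Z_2$. We use the exact sequence of a closed subset, the Thom isomorphism, the Leray spectral sequence of a proper map, and three further standard facts \cite{Bredon}, \cite[Chapter 11]{BCR}.
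\begin{itemize}
\item[(T1)] $H_c^*(Y\times[0,\infty))=0$ for every locally compact space $Y$.
\item[(T2)] If $X$ is closed in a $d$-manifold $M$, then $H_c^k(X)\cong H_{d-k}(M,M\setminus X)$. This group vanishes for $k>d$. It vanishes for $k=d$ unless $X$ contains a component of $M$.
\item[(T3)] A non-empty real algebraic set $Z$ has $H_c^j(Z)=0$ for $j>\dim Z$, and $H_c^{\dim Z}(Z)\ne0$.
\end{itemize}

Let $P(\lambda)$ be the orthogonal projector onto the negative eigenspace of $A(\lambda)$. Let $\Sigma$ be the set of $\lambda\in S$ for which $f_\lambda$ has a critical point and $c(\lambda)\ge0$. For $\lambda\in\Sigma$ put
$$B_\lambda=\{x\in\R^n\mid P(\lambda)(A(\lambda)x+a(\lambda))=0\}.$$
This is a flat of codimension $\ind A(\lambda)$ on which $f_\lambda\ge c(\lambda)$. Let $B=\{(\lambda,x)\mid\lambda\in\Sigma,\ x\in B_\lambda\}$, and let $p:B\to\R^n$ be the projection.

\begin{lemma}\label{lem:seq}
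For any quadratic map $F$ with zero set $Z$, the set $B$ is closed in $S\times\R^n$, and there is an exact sequence
\begin{equation}\label{eq:seq}
\cdots\to H_c^{j-m}(Z)\to H_c^j(\R^n)\xrightarrow{\ p^*\ }H_c^j(B)\to H_c^{j-d}(Z)\to H_c^{j+1}(\R^n)\to\cdots
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi^\lambda_s$ be the flow of $\dot x=-(A(\lambda)x+a(\lambda))$. The function $f_\lambda$ strictly decreases along each non-constant orbit. Diagonalizing $A(\lambda)$ shows that $f_\lambda(\varphi^\lambda_sx)\to c(\lambda)$ as $s\to\infty$ if a critical point exists and $P(\lambda)(A(\lambda)x+a(\lambda))=0$. In all other cases the limit is $-\infty$. Hence
$$B=\{(\lambda,x)\in S\times\R^n\mid f_\lambda(\varphi_s^\lambda x)\ge0\text{ for all }s\ge0\},$$
which is closed.

Let $T=\{(\lambda,x)\in S\times\R^n\mid f_\lambda(x)\ge0\}$ and $Y=\{(\lambda,x)\in T\mid f_\lambda(x)=0,\ \nabla f_\lambda(x)\ne0\}$. The orbit of a point of $T\setminus B$ reaches $Y$ at a unique time $s\ge0$. By strict monotonicity, this time depends continuously on the point. So $(\lambda,x,s)\mapsto(\lambda,\varphi^\lambda_{-s}x)$ is a homeomorphism from $Y\times[0,\infty)$ onto $T\setminus B$. By (T1), restriction gives $H_c^*(T)\cong H_c^*(B)$.

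The projection $T\to\R^n$ is proper. Its fibre over $x\notin Z$ is a closed hemisphere, and the part of $T$ over $Z$ is $S\times Z$. Its Leray spectral sequence therefore has only two rows, $H_c^*(\R^n)$ in row $0$ and $H_c^*(Z)$ in row $d$. This gives \eqref{eq:seq}.
\end{proof}

Put $\Sigma_k=\{\lambda\in\Sigma\mid\ind A(\lambda)=k\}$.

\begin{lemma}\label{lem:top}
Assume {\rm(I)}.
\begin{itemize}
\item[(a)] If no component of $O$ lies in $\Sigma_d$, then $H_c^n(B)=0$.
\item[(b)] If a component $\Omega$ of $O$ lies in $\Sigma_d$, then the part $B_\Omega$ of $B$ over $\Omega$ is a smooth $n$-dimensional submanifold of $S\times\R^n$, open and closed in $B$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\lambda\in\Sigma$ we have $\ind A(\lambda)=\ind Q(\lambda)\ge d$, so $\Sigma\subset O$. On the locally closed set $\{\ind A(\lambda)=k\}$, the negative eigenvalues are locally separated from the others. Hence $P(\lambda)$ and
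$$x_\lambda=-(P(\lambda)A(\lambda)P(\lambda))^\dagger a(\lambda)$$
are continuous on this set and smooth on its interior. Moreover, $\lambda\in\Sigma$ if and only if $(\lambda,x_\lambda)\in B$. Thus $\Sigma_k$ is closed in $\{\ind A(\lambda)=k\}$. In particular, $\Sigma_d$ is closed in $O$.

Since $B_\lambda=x_\lambda+\ker P(\lambda)$, the part $B^k$ of $B$ over $\Sigma_k$ is a vector bundle of rank $n-k$. So $H_c^n(B^k)\cong H_c^k(\Sigma_k)$. In case (a), these groups all vanish by (T2). The sets $B^d\cup\dots\cup B^k$ are closed and exhaust $B$, so $H_c^n(B)=0$. In case (b), $B_\Omega$ is a smooth bundle of rank $n-d$ over $\Omega$, and $\Omega$ is open and closed in $O$.
\end{proof}

\section{Characterising Empty Intersection by Linking of Level Sets}\label{sec:main}

\begin{theorem}\label{thm:main}
Under {\rm(I)}, the following statements are equivalent.
\begin{itemize}
\item[(a)] The functions $f_1,\dots,f_m$ have no common zero.
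\item[(b)] After a recombination, $\{f_1=\dots=f_{m-1}=0\}$ links $\{f_m=0\}$.
\item[(c)] There is a linking chamber.
\end{itemize}
Moreover, every linking chamber $\Omega$ has two properties.
\begin{itemize}
\item[(L1)] For each $x\in\R^n$ there is $\lambda\in\Omega$ with $f_\lambda(x)>0$.
\item[(L2)] Let $\lambda\in\Omega$, and let $U$ be a $d$-flat on which $f_\lambda$ is strictly concave. Then $D=U\cap\{f_\lambda\ge0\}$ is a solid ellipsoid, and $\pi=F/|F|$ maps it to the hemisphere $\{e\in S\mid\lambda^Te\ge0\}$, boundary to boundary, with odd degree.
\end{itemize}
\end{theorem}
\begin{proof}
Let $Z$ be the zero set of $F$. Definition \ref{def:link} gives (b)$\Rightarrow$(a).

\medskip\noindent[Proof for (a)$\Rightarrow$(c)]: If $Z=\emptyset$, then \eqref{eq:seq} gives $H_c^n(B)\ne0$. By Lemma \ref{lem:top}, some component $\Omega$ of $O$ lies in $\Sigma_d$, and $\ind Q=d$ on $\Omega$. Suppose that $c(\lambda)=0$ for some $\lambda\in\Omega$. A critical point $x$ of $f_\lambda$ then satisfies $Q(\lambda)(x,1)=0$. Since the index is constant near $\lambda$, Lemma \ref{lem:kernel} gives $F(x)=0$, a contradiction. So $\Omega$ is a linking chamber.

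\medskip\noindent[Proof for (c)$\Rightarrow$(a) and (L1)]: Let $\Omega$ be a linking chamber. We first show that $\dim Z<n-d$. The zeros at which $F$ is a submersion form a manifold of dimension $n-d-1$, possibly empty. Any other zero is a critical point of some $f_\lambda$ with $\lambda\in S$ and $c(\lambda)=0$. For such $\lambda$ we have
$$\rank A(\lambda)=\rank Q(\lambda)\ge2d.$$
On the open set $\Omega$, however, $\rank Q=\rank A+1$, so the maximal ranks of $Q(\cdot)$ and $A(\cdot)$ differ by one. These $\lambda$ therefore lie in the proper algebraic subset of $S$ where $\rank Q$ is not maximal, which has dimension at most $d-1$. Each of them contributes a flat of dimension at most $n-2d$. This proves the claim.

By \eqref{eq:seq}, $p^*:H_c^n(\R^n)\to H_c^n(B)$ is now surjective. By Lemma \ref{lem:top}(b), $H_c^n(B_\Omega)$ is a non-zero direct summand of $H_c^n(B)$. A proper map into $\R^n$ that omits a point omits a ball, and so induces zero on $H_c^n$. Hence $p(B_\Omega)=\R^n$. Every $x$ thus lies on some $B_\lambda$ with $\lambda\in\Omega$, where $f_\lambda(x)\ge c(\lambda)>0$. This proves (L1) and (a).

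\medskip\noindent[Proof for (c)$\Rightarrow$(b) and (L2)]: The form $A(\lambda)$ is negative definite along $U$ and positive semidefinite along $B_\lambda$. These flats have complementary dimensions, so they meet transversally in one point. There $f_\lambda>0$, so $D$ is a solid ellipsoid. On $\partial D$ we have $\lambda^T\pi=0$. Define $\Gamma:\partial(D\times[0,1])\to S\times\R^n$ by
$$
\Gamma(x,s)=\begin{cases}
(-\pi(x),\,x),&s=0,\\
(s\lambda-\sqrt{1-s^2}\,\pi(x),\,x),&x\in\partial D,\\
(\lambda,\,x),&s=1.
\end{cases}
$$
The function $(\nu,x)\mapsto f_\nu(x)$ is non-positive on the first two pieces and positive on $B_\Omega$. The third piece meets $B_\Omega$ once, transversally. Since $B_\Omega$ is a submanifold that is closed in $S\times\R^n$, the cycle $\Gamma$ is non-zero in $H_d(S\times\R^n;\mathbb Z_2)$. Its projection to $S$ therefore has odd degree. Only the first piece reaches the open hemisphere $\{\nu^T\lambda<0\}$, which proves (L2).

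Finally, make an orthogonal recombination with $f_m=f_\lambda$. The restriction of $\pi$ to $\partial D$ has odd degree, so $\partial D$ is the sphere required in Definition \ref{def:link}.
\end{proof}

Linked systems satisfying (I) exist for every $m$.

\begin{example}\label{ex:rot}
Take as variables $u\in\R^d$, $v\in\R^k$ with any $k\ge0$, and the entries $w=(w_{ij})_{i<j}$ of a skew-symmetric $d\times d$ matrix $W$. Let
$$(f_1,\dots,f_d)^T=u+Wu,\qquad f_m=1-|u|^2+|w|^2+|v|^2.$$
Since $u^T(u+Wu)=|u|^2$, the first $d$ equations force $u=0$, and then $f_m>0$. The sphere $\{|u|=1,\ w=0,\ v=0\}$ exhibits the linking.

To verify (I), write $\lambda=(\mu,\tau)$. The homogenized combination is
$$\mu^T(tI+W)u+\tau(t^2-|u|^2+|w|^2+|v|^2).$$
For $\tau>0$ it is negative definite in $u$. For $\tau<0$ it is negative definite in $(t,w)$, and $1+d(d-1)/2\ge d$. For $\tau=0$ and $\mu\ne0$, the vector $(tI+W)^T\mu$ runs through all of $\R^d$, so the form has $d$ eigenvalues of each sign.
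\end{example}

\section{Calabi's Theorem for $m$ Quadratic Forms}\label{sec:calabi}
Calabi's restriction to three or more variables is caused by the pair $(u^2-v^2,2uv)$. This is the first of the four Hopf maps
\begin{equation}\label{eq:hopf}
h(u,v)=(|u|^2-|v|^2,\ 2u\bar v),\qquad h:\R^{2d}\to\R^{d+1},
\end{equation}
where $u,v$ are real numbers, complex numbers, quaternions or octonions, and $d=1,2,4,8$. We have $|h(z)|=|z|^2$, and the matrix of $\lambda^Th$ has the eigenvalues $\pm|\lambda|$, each $d$ times. The next theorem shows that all exceptions have these sizes.

\begin{theorem}\label{thm:calabi}
Let $Q_1,\dots,Q_m$ be symmetric $N\times N$ matrices, $m\ge2$, such that every non-trivial combination has at least $m-1$ negative eigenvalues. Let $K$ be their common kernel and $Z=\{z\mid q(z)=0\}$. Then $N-\dim K\ge2m-2$, and the following hold.
\begin{itemize}
\item[(a)] If $N-\dim K=2m-2$, then $Z=K$ and $m\in\{2,3,5,9\}$.
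\item[(b)] If $N-\dim K>2m-2$, then $Z\ne K$ and $\dim Z\ge N-m$.
\end{itemize}
\end{theorem}
\begin{proof}
Every non-trivial combination has rank at least $2d$, which gives the inequality. Passing to $\R^N/K$, we may assume $K=0$. We apply Lemmas \ref{lem:seq} and \ref{lem:top} to the map $q$ on $\R^N$. It satisfies (I), and $\Sigma=O=S$. There are three cases.

\medskip\noindent\emph{Case 1: $\ind Q(\lambda)>d$ for some $\lambda$.} Then $N>2d$. Lemma \ref{lem:top}(a) gives $H_c^N(B)=0$, so $H_c^{N-m}(Z)\ne0$ by \eqref{eq:seq}. Hence $\dim Z\ge N-m\ge1$.

\medskip
In the other two cases, every $Q(\lambda)$ with $\lambda\ne0$ has exactly $d$ eigenvalues of each sign. Then $B$ is a vector bundle of rank $N-d$ over $S$. So $H_c^j(B)=\mathbb Z_2$ for $j=N-d$ and $j=N$, and $H_c^j(B)=0$ otherwise.

\medskip\noindent\emph{Case 2: $p^*=0$ in degree $N$.} By \eqref{eq:seq}, $H_c^{N-d}(Z)\ne0$, so $\dim Z\ge N-d\ge1$. If $N=2d$, all $Q(\lambda)$ with $\lambda\ne0$ would be invertible. Then $q$ would be a submersion away from $0$, giving $\dim Z\le N-m$. Hence $N>2d$.

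\medskip\noindent\emph{Case 3: $p^*$ is an isomorphism in degree $N$.} By \eqref{eq:seq}, $H_c^j(Z)=0$ unless $j=N-2d$. So $\dim Z=N-2d$ by (T3). By Lemma \ref{lem:kernel}, $Z$ contains every subspace $\ker Q(\lambda)$, $\lambda\in S$. These subspaces have dimension $N-2d$, so each is one of the finitely many irreducible components of $Z$. They vary continuously over the connected set $S$, so they all equal $K=0$. Thus $N=2d$, and the cone $Z$ is $\{0\}$.

\medskip
It remains to determine $m$ when $N=2d$. Adams, Lax and Phillips \cite[1965]{ALP} proved that a space of real symmetric $2d\times2d$ matrices whose non-zero members are invertible has dimension at most $\rho(d)+1$. Here $\rho(2^{4\alpha+\beta}\ell)=8\alpha+2^\beta$ for odd $\ell$ and $0\le\beta\le3$. The inequality $d\le\rho(d)$ holds only for $d=1,2,4,8$.
\end{proof}

\begin{corollary}\label{cor:generic}
Assume {\rm(I)}. Suppose that $A_1,\dots,A_m$ have no common null vector, and that the cone $Z_\infty=\{x\mid x^TA_ix=0,\ i=1,\dots,m\}$ has dimension at most $\max\{n-m,0\}$. Then $f_1,\dots,f_m$ have no common zero if and only if
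$$(m,n)\in\{(2,1),\ (3,3),\ (5,7),\ (9,15)\}.$$
\end{corollary}
\begin{proof}
If there is no common zero, the zero set of $q$ is $Z_\infty\times\{0\}$. It contains $K$, so $K=0$ by the first assumption. The second assumption excludes case (b) of Theorem \ref{thm:calabi}, and case (a) gives the four sizes. Conversely, these sizes have $N=2m-2$. Then $K=0$, and $q$ vanishes only at $0$.
\end{proof}

Both assumptions on the $A_i$ hold for generic matrices. When $N=2d$, condition (I) says that $Q(\lambda)$ is invertible on $S$, which is an open condition, and \eqref{eq:hopf} satisfies it. So the linked systems satisfying (I) contain an open set of coefficients in these four sizes and in no others.

\section{Conditions for Checking Linking}\label{sec:check}
Example \ref{ex:rot} shows that linking persists for every $m$ and in arbitrarily high dimension. We now prove that all linked systems of high rank have the same spectral structure as that example.

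\begin{theorem}\label{thm:rigid}
Assume {\rm(I)}, and suppose that $\rank Q(\lambda)>4m-4$ for some $\lambda$. Then $f_1,\dots,f_m$ have no common zero if and only if, after a recombination, the following two conditions hold.
\begin{itemize}
\item[(B0)] Every non-trivial combination of $f_1,\dots,f_{m-1}$ has no critical point, and its Hessian has exactly $m-2$ positive and $m-2$ negative eigenvalues.
\item[(B1)] For every $\mu\in\R^{m-1}$, the function $f_m+\sum_{i<m}\mu_if_i$ has a critical point with positive value, and its Hessian has exactly $m-1$ negative eigenvalues.
\end{itemize}
\end{theorem}

The proof uses the following proposition, which needs no assumption on the rank.

\begin{proposition}\label{prop:half}
Assume {\rm(I)}. If a linking chamber $\Omega$ is contained in the open hemisphere $\{\lambda_m>0\}$, then it is the whole open hemisphere, and {\rm(B0)} and {\rm(B1)} hold.
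\end{proposition}
\begin{proof}
Let $G=(f_1,\dots,f_d)$, $X=\{G=0\}$ and $S_+=\{\lambda\in S\mid\lambda_m\ge0\}$. By (L1),
\begin{equation}\label{eq:pos}
f_m>0\quad\text{on }X.
\end{equation}

\noindent\emph{Step 1: a generic $d$-flat meets $X$.} A point of $X$ at which $G$ is not a submersion satisfies $Q(\lambda)(x,1)=0$ for some $\lambda\in\partial S_+$. By \eqref{eq:ranks}, these points form a set of dimension at most $(d-1)+(n-2d)<n-d$. So $\dim X\le n-d$, and a generic $d$-flat $U$ meets $X$ in finitely many points, at which $G|_U$ is a local diffeomorphism.

The parity of the number of these points is the same for all generic $U$. Indeed, the real points of the complex Zariski closure of $X$ are exactly $X$. The complexification of a generic $U$ meets this closure in a fixed number of points, and the non-real ones come in conjugate pairs.

To find the parity, fix $\lambda\in\Omega$. Choose a generic $U$ on which $f_\lambda$ is strictly concave, which is an open condition. By \eqref{eq:pos}, $U\cap X$ is the preimage of $e_m=(0,\dots,0,1)$ under the map $\pi|_D$ of (L2). The point $e_m$ is a regular value in the interior of the target hemisphere. Hence the parity is odd.

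\medskip\noindent\emph{Step 2: $\ind Q=d$ on $S_+$.} Suppose that $\lambda_m>0$ and $\ind Q(\lambda)>d$. The $(d+1)$-dimensional subspaces on which $Q(\lambda)$ is negative definite form a non-empty open set. So $f_\lambda<0$ on some generic $d$-flat. This flat meets $X$, where $f_\lambda=\lambda_mf_m>0$, a contradiction. Lower semicontinuity and (I) now give the claim on all of $S_+$.

\medskip\noindent\emph{Step 3: $\ind A(\nu)\ge d$ whenever $\nu_m>0$.} Suppose not. Then there is a linear map $L:\R^n\to\R^{d-1}$ such that $A(\nu)\succeq0$ on $\ker L$. Extend it by $L(x,t)=Lx$.

By Step 2, the negative eigenspaces of $Q(\lambda)$ form a vector bundle over the disc $S_+$. It is trivial, so there is a continuous $N\times d$ matrix $E(\lambda)$ whose columns are a basis of the negative eigenspace. Let $q'$ consist of the first $d$ components of $q$. For $(\lambda,u)\in S_+\times S^{d-1}$ put
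$$
\Psi(\lambda,u)=\big(q'(E(\lambda)u),\ LE(\lambda)u\big),\qquad
\Psi_0(\lambda,u)=\big(-(\lambda_1,\dots,\lambda_d),\ (u_1,\dots,u_{d-1})\big).
$$
In both maps the first block is even in $u$ and the second is odd. They are therefore sections of the same bundle of rank $2d-1$ over the compact $(2d-1)$-manifold $S_+\times\R P^{d-1}$. On its boundary, both first blocks have negative inner product with $(\lambda_1,\dots,\lambda_d)$. So the straight homotopy from $\Psi_0$ to $\Psi$ has no zero on the boundary. The section $\Psi_0$ has exactly one zero, and it is transversal. By homotopy invariance of the number of zeros modulo $2$, the section $\Psi$ has a zero $(\lambda,u)$.

Write $E(\lambda)u=z=(x,t)$. Then $q'(z)=0$, $Lx=0$ and $\lambda_mq_m(z)=z^TQ(\lambda)z<0$. Thus $q_m(z)<0$. If $t\ne0$, the point $x/t$ contradicts \eqref{eq:pos}. If $t=0$, then $x^TA(\nu)x=\nu_mq_m(z)<0$, which contradicts the choice of $L$.

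\medskip\noindent\emph{Step 4.} By Step 3, the open hemisphere is a connected subset of $O$ containing the component $\Omega$. It therefore equals $\Omega$, which is (B1). No point $\lambda$ of the equator belongs to $O$, since it would then belong to $\Omega$. So $\ind A(\pm\lambda)=d-1$ by \eqref{eq:ranks}. Then $\rank Q(\lambda)\ge2d=\rank A(\lambda)+2$, and $f_\lambda$ has no critical point. This is (B0).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
[Proof for sufficiency]: By (B0) and (B1), the open hemisphere $\{\lambda_m>0\}$ is a linking chamber. Apply Theorem \ref{thm:main}.

\medskip\noindent[Proof for necessity]: The assumption that some $Q(\lambda)$ has rank greater than $4d$ has two consequences.
\begin{itemize}
\item[(i)] The set $\{\lambda\in S\mid\rank A(\lambda)\le2d\}$ has dimension at most $d-1$. Indeed, $\rank Q\le2d+2\le4d$ on it.
\item[(ii)] The map $q$ does not vanish identically on any subspace of $\R^N$ of codimension at most $2d$. Indeed, a form that vanishes on such a subspace has rank at most $4d$.
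\end{itemize}

Suppose that there is no common zero. Then all zeros of $q$ have $t=0$, and Theorem \ref{thm:calabi}(b) gives $\dim Z_\infty\ge n-d$. So $Z_\infty$ contains a semialgebraic $C^1$ manifold of dimension $n-d$. At each point $x$ of it, the $m$ vectors $A_ix$ are normal to the manifold, hence linearly dependent. It follows that
$$J=\{(\lambda,x)\in S\times Z_\infty\mid A(\lambda)x=0\}$$
has dimension at least $n-d$.

Divide $J$ according to $r=\rank A(\lambda)$, which is at least $2d-2$. The subspace $\ker A(\lambda)\times\{0\}$ has codimension $r+1$ in $\R^N$. By (ii), when $r\le2d-1$ the zeros of $q$ in it form a proper algebraic subset. Together with (i), this gives the following upper bounds.
\begin{center}
\begin{tabular}{c|c|c|c}
$r$&dimension in $\lambda$&dimension in $x$&total\\\hline
$\ge2d+1$&$d$&$n-2d-1$&$n-d-1$\\
$2d$&$d-1$&$n-2d$&$n-d-1$\\
$2d-1$&$d-1$&$n-2d$&$n-d-1$\\
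$2d-2$&$d-1$&$n-2d+1$&$n-d$
\end{tabular}
\end{center}
Only the last row can reach $n-d$. Hence the real cone $\{\lambda\in\R^m\mid\rank A(\lambda)\le2d-2\}$ has dimension $d$. Its complex Zariski closure has an irreducible component $Y$ that is a homogeneous hypersurface with Zariski dense real points. On $Y$ we have $\rank A\le2d-2$ and $\rank Q\le2d$.

If $Y$ had degree at least two, a generic projective line would meet it in two distinct points. A generic $\lambda\in\mathbb C^m$ would then be a sum of two points of $Y$, giving $\rank Q(\lambda)\le4d$ for all $\lambda$. So $Y$ is a hyperplane defined over $\R$.

By \eqref{eq:ranks}, $\ind A=d-1$ at the non-zero real points of $Y$, so $Y$ misses $O$. The linking chamber given by Theorem \ref{thm:main} is connected, and therefore lies on one side of $Y$. After an orthogonal recombination, Proposition \ref{prop:half} completes the proof.
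\end{proof}

For two functions, \cite{NCS} checks whether the two Hessians are linearly independent. Since a hyperplane meets every plane through the origin in at least a line, Theorem \ref{thm:rigid} gives a test of the same kind for every $m$. It involves a single pencil.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:rigid}, the quadrics have a common point if no non-trivial real combination of $A_1$ and $A_2$ has rank $2m-4$.
\end{corollary}

\section{Implications}\label{sec:impl}
Let $C(F)$ be the set of $y\in\R^m$ for which $F-y$ satisfies (I). It is empty if $\ind A(\lambda)<d-1$ for some $\lambda\ne0$. Otherwise Lemma \ref{lem:I} shows that it is the intersection of the half-spaces $\{y\mid\lambda^Ty>c(\lambda)\}$, taken over those $\lambda\in S$ for which $\ind A(\lambda)=d-1$ and $f_\lambda$ has a critical point. In particular, $C(F)$ is convex.

For $m=2$, the set $C(F)$ is the interior of the convex hull of $\mathbf R(F)$. Every boundary point belonging to that hull is in the range, because the minimizers of $f_\lambda$ form a flat whose image is an interval. So the range is non-convex exactly when it omits a point of $C(F)$. By Theorem \ref{thm:main}, this is equivalent to separation after a recombination.

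Moreover, a linking chamber contains no antipodal pair, since $c$ is odd. If $A_1$ and $A_2$ are independent, the cone $\{\lambda\mid A(\lambda)\succeq0\}$ is pointed, so $O$ is connected and contains an antipodal pair. A chamber can therefore exist only for dependent Hessians, and it is then a half-circle. With Proposition \ref{prop:half}, this recovers the description of separation in \cite{NCSsep,NCS} without any rank assumption. For general $m$ we obtain the following.

\begin{corollary}
Suppose that $\rank A(\lambda)>4m-4$ for some $\lambda$. Then $C(F)\setminus\mathbf R(F)$ is convex. It is empty unless {\rm(B0)} holds after a recombination.
\end{corollary}
\begin{proof}
Let $y\in C(F)\setminus\mathbf R(F)$. By Theorem \ref{thm:rigid}, $F-y$ has a linking chamber $\Omega$ that is an open hemisphere with paraboloidal equator. Two different such equators would give $\rank A\le4d-4$ everywhere. Two opposite such hemispheres would give $\rank A\le2d$ everywhere. So $\Omega$ does not depend on $y$. By Theorem \ref{thm:main},
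$$C(F)\setminus\mathbf R(F)=C(F)\cap\{y\mid\lambda^Ty<c(\lambda)\text{ for all }\lambda\in\Omega\},$$
which is convex.
\end{proof}

The next example shows that Theorem \ref{thm:rigid} needs a rank assumption. It also shows that a joint range can enclose a bounded cavity.

\begin{example}
On $\R^3$, for small $\varepsilon\ne0$, let
$$f_1=x_1+x_2x_3+\varepsilon x_1^2,\qquad f_2=x_2-x_1x_3,\qquad f_3=1-x_1^2-x_2^2+x_3^2.$$
For $\varepsilon=0$ this is Example \ref{ex:rot} with $N=2d=4$, so (I) holds for small $\varepsilon$. The convex set $C(F)$ is open and contains $0$. By Theorem \ref{thm:calabi}(a), it is disjoint from $\mathbf R(F)$. However,
$$4\det A(\lambda)=(\lambda_3-\varepsilon\lambda_1)(\lambda_1^2+4\lambda_3^2)+\lambda_2^2\lambda_3$$
has no linear factor, since its first term is not divisible by $\lambda_3$. So (B0) fails after every recombination.

The set $C(F)$ is bounded. Otherwise it contains a ray $\{-se\mid s\ge0\}$. For $\lambda$ in a linking chamber of $F$, the critical value $c(\lambda)+s\lambda^Te$ then never vanishes, so $\lambda^Te\ge0$. The chamber, being open, lies in an open hemisphere, and Proposition \ref{prop:half} would give (B0).

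Now let $y\in\partial C(F)$, and let $Q_y(\lambda)$ be the homogenized matrices of $F-y$. By continuity, each has at most two eigenvalues of each sign. For some $\lambda\in S$ the matrix $Q_y(\lambda)$ is singular. It differs from the invertible matrix $Q(\lambda)$ only in its last diagonal entry, so its kernel is spanned by one vector $(x,1)$. One of $\pm Q_y(\lambda)$ then has the largest possible index $2$, and Lemma \ref{lem:kernel} gives $F(x)=y$. Thus $C(F)$ is a bounded, convex component of $\R^3\setminus\mathbf R(F)$.
\end{example}

We finally ask whether fewer than $m-1$ negative eigenvalues would suffice. For Theorem \ref{thm:rigid} the answer is no, for every $m\ge3$. Take Example \ref{ex:rot} with $m-1$ functions and $k>4m$, and append $|\xi|^2-|\zeta|^2$ in new variables $\xi,\zeta\in\R^{2m}$. Every non-trivial homogenized combination has at least $m-2$ negative eigenvalues, and there is no common zero. Yet (B0) fails, because every hyperplane of combinations contains a Hessian of rank at least $4m$.

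In Theorem \ref{thm:calabi}, the bound is asymptotically optimal up to the factor $9/8$.

\begin{proposition}
For all large multiples $m$ of $9$, there are $m$ quadratic forms in $N=16m/9$ variables with no common non-zero root such that every non-trivial combination has at least $\frac89m-O(m^{3/4}\sqrt{\log m})$ negative eigenvalues.
\end{proposition}
\begin{proof}
Let $H:\R^N\to\R^m$ be the direct product of $m/9$ octonionic Hopf maps. Then $|H(z)|\ge3|z|^2/\sqrt m$. The matrix $H(\lambda)$ of $\lambda^TH$ has norm at most $|\lambda|$ and is orthogonally similar to its negative.

Let $G_i=(X_i+X_i^T)/\sqrt{2N}$, where the $X_i$ are independent matrices with independent standard normal entries. Put $Q(\lambda)=2mH(\lambda)+\sum_i\lambda_iG_i$. With probability tending to one, $\|G_i\|\le3$ for all $i$. On this event $|q(z)|\ge3\sqrt m\,|z|^2$, so there is no common non-zero root.

Fix $\lambda\in S$. The matrix $\sum_i\lambda_iG_i$ has the law of $G_1$, so the spectrum of $Q(\lambda)$ is symmetric in law. We use the following estimate from \cite{APSSS}: for any fixed real symmetric $M$, the expected number of eigenvalues of $M+G_1$ in an interval of length $\eta$ is at most $CN\eta$, with $C$ absolute.

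Let $\eta=m^{-1/4}$. Let $\chi$ equal $1$ on $(-\infty,-\eta]$, equal $0$ on $[0,\infty)$, and be affine in between. Then
$$\ind Q(\lambda)\ge\tr\chi(Q(\lambda)),\qquad\mathbb E\tr\chi(Q(\lambda))\ge N/2-CN\eta.$$
By the Hoffman--Wielandt inequality, the trace is a $(\sqrt2/\eta)$-Lipschitz function of the normal entries. By Gaussian concentration, it falls more than $s$ below its mean with probability at most $\exp(-\eta^2s^2/4)$.

When all $\|G_i\|\le3$, the trace is also $(5mN/\eta)$-Lipschitz in $\lambda$. The sphere $S$ has a net of mesh $\eta/(5mN)$ with $\exp(O(m\log m))$ points. A union bound over the net, with $s$ a large constant times $\sqrt{m\log m}/\eta$, completes the proof.
\end{proof}

\section{Conclusion}
Separation of two quadratic level sets is the first case of linking. Under (I), linking is the only obstruction to a common zero of any number of quadratic functions. In general position it occurs only in the four sizes of the Hopf maps. In high rank it occurs for every $m$, always in the form (B0)--(B1).

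Two limitations remain. For $m\ge3$, the failure of (I) does not by itself exclude a common zero, so our results decide (P) only under (I). Also, for systems of rank at most $4m-4$ that are not in general position at infinity, we have the criterion of Theorem \ref{thm:main} but no explicit list of the linked systems.

\end{document}
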